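# A Short Proof of the Mohan–Fazel Restricted Isometry Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mohan and Fazel bounded the error of nuclear norm minimization under a restricted isometry condition, and used this bound to analyze the reweighted trace heuristic. Earlier proofs of such bounds decompose the tail of the error, either into blocks or as a convex combination of low-rank matrices. We give a proof with no such decomposition. It applies restricted orthogonality once, to a test matrix read off from the measurement map, and recovers the original constants for a wider range of parameters. The same lemma gives the error bounds for the reweighted trace heuristic, for every rank and under a weaker hypothesis.**

## I. Introduction

In noisy low-rank recovery, an unknown matrix $X_0\in\mathbb R^{m\times n}$ is observed through $y=\mathcal A(X_0)+e$, where $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$ is linear and $\|e\|_2\le\epsilon$. The *Nuclear Norm Heuristic* (NNH) estimates $X_0$ by solving

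$$\begin{array}{ll}\text{minimize}&\|X\|_*\\ \text{subject to}&\|\mathcal A(X)-y\|_2\le\epsilon,\end{array}\tag{1}$$

where $\|X\|_*$ is the sum of the singular values. The *Reweighted Trace Heuristic* (RTH) [6] refines this estimate through a sequence of weighted problems.

The analysis of (1) under the *Restricted Isometry Property* (RIP) began in [13]. The main theorem of Mohan and Fazel [10, Theorem II.3] bounds the error of (1). They then adapt an argument of Needell [11] to the RTH [10, Theorem III.1].

The difficulty in such results is that the RIP concerns low-rank matrices, while the tail of the error can have any rank. In [10] the tail is cut into blocks of two alternating sizes, which are compared by the shifting inequality of Cai, Wang and Xu [2]. A norm inequality from [1] can replace the shifting inequality, but the blocks remain. Oymak, Mohan, Fazel and Hassibi [12] reduce the matrix problem to the vector problem, where the same work must still be done. The simplest earlier approach we know is that of Cai and Zhang [3], [4] and Xu and Xu [14]. It writes the tail as a convex combination of sparse vectors, constructed by induction on the size of the support.

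We observe that only one linear functional of the tail has to be bounded. Sorting the coefficients of that functional replaces each of these constructions by the one-line inequality (4) below. The only outside results we use are textbook facts of matrix analysis.

Section II proves the main theorem, and Section III applies the same lemma to the RTH. Section IV compares the argument with earlier ones.

## II. RIP bound for the Nuclear Norm Heuristic

Write $X_{[j]}$ for the sum of the $j$ leading terms of an SVD of $X$, and put $t_j(X)=\|X-X_{[j]}\|_*=\sum_{i>j}\sigma_i(X)$. We set $\sigma_i=0$ for $i>\min\{m,n\}$.

**Definition II.1.** *The isometry constant $\delta_a$ is the least $\delta\ge0$ such that $\big|\|\mathcal A(X)\|_2^2-\|X\|_F^2\big|\le\delta\|X\|_F^2$ whenever $\operatorname{rank}X\le a$.*

**Definition II.2.** *The orthogonality constant $\theta_{a,b}$ is the least $\theta\ge0$ such that $|\langle\mathcal A(X),\mathcal A(X')\rangle|\le\theta\|X\|_F\|X'\|_F$ whenever $\operatorname{rank}X\le a$, $\operatorname{rank}X'\le b$, $X^TX'=0$ and $X'X^T=0$.*

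This is the definition of [12]. The constant in [10] ranges over more pairs $X,X'$, so it is an admissible value of $\theta$ in the following theorem.

**Theorem II.3.** *Let $r,\alpha r,\beta r$ be positive integers with $\beta\le4\alpha$. Suppose that $\delta\ge\delta_{2r+\alpha r}$, $\theta\ge\theta_{2r+\alpha r,\beta r}$ and $D=1-\delta-\theta/\sqrt\beta>0$. Then every solution $X^*$ of (1) satisfies*

$$\|X^*-X_0\|_F\le C\epsilon+\frac B{\sqrt r}\,t_r(X_0),$$

*where*

$$C=\frac{2\sqrt{1+\delta}\sqrt{1+1/\beta}}{D},\qquad B=\frac2{\sqrt\beta}\left(1+\frac{\theta\sqrt{1+1/\beta}}{D}\right).$$

These are exactly the constants of [10]. The further hypothesis $\beta\ge2\alpha$ made there is not needed.

We use two standard facts [8, Section 7.4].

* *Eckart–Young–Mirsky:* if $\operatorname{rank}Y\le j$, then $\|X-X_{[j]}\|\le\|X-Y\|$ in both the nuclear and the Frobenius norm.
* *Ky Fan:* $X\mapsto\|X_{[j]}\|_*$ is a norm.

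The RIP enters only through the next lemma.

**Lemma II.4.** *Let $a,b$ be positive integers, $\delta\ge\delta_a$ and $\theta\ge\theta_{a,b}$. Let $\|\mathcal A(H)\|_2\le2\epsilon$, and put*

$$x=\|H_{[a]}\|_F,\qquad T=t_a(H),\qquad\lambda=\max\{\sigma_{a+1}(H),\,T/b\}.$$

*If $\sqrt{\lambda T}\le\rho x+\nu$, where $\rho,\nu\ge0$ and $\delta+\rho\theta<1$, then*

$$\|H\|_F\le\sqrt{1+\rho^2}\;\frac{2\epsilon\sqrt{1+\delta}+\theta\nu}{1-\delta-\rho\theta}+\nu.\tag{2}$$

*Proof:* Let $H=\sum_i\sigma_iu_iv_i^T$ be the SVD, and put $K=H_{[a]}$. For $i>a$ define

$$g_i=\langle\mathcal A(K),\mathcal A(u_iv_i^T)\rangle.$$

Let $J$ index the $b$ largest of the numbers $g_i^2$, and let $\tau$ be the next largest. If there are at most $b$ of them, take them all and set $\tau=0$.

Definition II.2 applies to $K$ and $G=\sum_{i\in J}g_iu_iv_i^T$. It gives $\|G\|_F^2=\langle\mathcal A(K),\mathcal A(G)\rangle\le\theta x\|G\|_F$, so

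$$\sum_{i\in J}g_i^2\le\theta^2x^2.\tag{3}$$

We have $T\le\lambda b$, and $\sigma_i\le\lambda$ for $i>a$. Since $g_i^2-\tau$ is nonnegative on $J$ and nonpositive off $J$,

$$\sum_{i>a}\sigma_ig_i^2=\tau T+\sum_{i>a}\sigma_i(g_i^2-\tau)\le\lambda b\tau+\lambda\sum_{i\in J}(g_i^2-\tau)=\lambda\sum_{i\in J}g_i^2.\tag{4}$$

By Cauchy–Schwarz, (4) and (3),

$$|\langle\mathcal A(K),\mathcal A(H-K)\rangle|=\Big|\sum_{i>a}\sigma_ig_i\Big|\le\Big(T\sum_{i>a}\sigma_ig_i^2\Big)^{1/2}\le\theta x\sqrt{\lambda T}.\tag{5}$$

Therefore

$$\begin{aligned}(1-\delta)x^2\le\|\mathcal A(K)\|_2^2&=\langle\mathcal A(K),\mathcal A(H)\rangle-\langle\mathcal A(K),\mathcal A(H-K)\rangle\\&\le2\epsilon\sqrt{1+\delta}\,x+\theta x(\rho x+\nu),\end{aligned}$$

so $x$ is at most the fraction in (2). Finally, $\sum_{i>a}\sigma_i^2\le\lambda T$ gives

$$\|H\|_F\le\sqrt{x^2+(\rho x+\nu)^2}\le\sqrt{1+\rho^2}\,x+\nu.\qquad\blacksquare$$

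*Proof of Theorem II.3:* Put $H=X^*-X_0$. Both matrices are feasible, so $\|\mathcal A(H)\|_2\le2\epsilon$ and $\|X^*\|_*\le\|X_0\|_*$. By Ky Fan, $\|X^*_{[r]}\|_*\ge\|(X_0)_{[r]}\|_*-\|H_{[r]}\|_*$. Subtracting this from the preceding inequality gives $t_r(X^*)\le t_r(X_0)+\|H_{[r]}\|_*$.

The matrix $X^*_{[r]}-(X_0)_{[r]}$ has rank at most $2r$, so Eckart–Young–Mirsky gives

$$t_{2r}(H)\le t_r(X^*)+t_r(X_0)\le\sqrt r\,\|H_{[r]}\|_F+2t_r(X_0).\tag{6}$$

Take $a=2r+\alpha r$ and $b=\beta r$ in Lemma II.4. The $\alpha r\ge b/4$ singular values $\sigma_{2r+1},\dots,\sigma_a$ of $H$ are all at least $\sigma_{a+1}$. Using $(u+v)^2\ge4uv$,

$$t_{2r}(H)^2\ge\big(T+\tfrac b4\sigma_{a+1}\big)^2\ge\max\{T^2,\ b\sigma_{a+1}T\}=b\lambda T.\tag{7}$$

By (6), (7) and $\|H_{[r]}\|_F\le x$, the lemma applies with $\rho=1/\sqrt\beta$ and $\nu=2t_r(X_0)/\sqrt{\beta r}$. With these values, (2) is the stated bound. ∎

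Applying Definition II.1 to $X\pm X'$, for a pair of unit norm as in Definition II.2, shows that

$$\theta_{a,b}\le\delta_{a+b}.\tag{8}$$

When $5$ divides $r$, the choices $\alpha=\frac15,\frac25,\frac35$ with $\beta=4\alpha$ thus give the conditions $\delta_{3r}<0.4721$, $\delta_{4r}<0.558$ and $\delta_{5r}<0.607$ of [10].

## III. RIP bound for the Reweighted Trace Heuristic

Now let $X_0\succeq0$ be nonzero and of rank at most $r$, with least positive eigenvalue $\mu$, and let $\epsilon>0$. The RTH works on the set $\{X\succeq0:\|\mathcal A(X)-y\|_2\le\epsilon\}$. Its first iterate $X^1$ minimizes $\operatorname{Tr}X=\|X\|_*$ over this set. For $k\ge2$, given $\gamma^k>0$, the iterate $X^k$ minimizes $\langle(X^{k-1}+\gamma^kI)^{-1},X\rangle$ over the same set.

Put $\delta=\delta_{3r}$ and

$$F(\rho)=\frac{2\epsilon\sqrt{1+\delta}\sqrt{1+\rho^2}}{1-\delta(1+\rho)},\qquad c(M,\gamma)=\frac{(M+\gamma)^2}{\gamma(\mu-M+\gamma)-M^2}.$$

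Each is read as $+\infty$ if its denominator is not positive or its first argument is infinite. Where finite, each increases strictly with its first argument. With $\kappa=\sqrt{10/8}$, the error bounds of [10] are

$$E(1)=F(\kappa),\qquad C_{1,k}=c(E(k-1),\gamma^k),\qquad E(k)=F(\kappa C_{1,k})\quad(k\ge2).$$

**Theorem III.1.** *Suppose that $\delta_{3r}<1/(1+\kappa)=2\sqrt5-4$. Then $\|X^k-X_0\|_F\le E(k)$ for all $k$, and $E(k)<E(1)$ whenever $C_{1,k}<1$. Moreover, $E(k)$ decreases to a limit $E<E(1)$ in each of the following cases:*

*(i) $\gamma^k$ is constant and $C_{1,2}<1$;*

*(ii) $\mu>3E(1)$ and $\gamma^k=\dfrac{E(k-1)(\mu+E(k-1))}{\mu-3E(k-1)}$ for all $k\ge2$.*

*All of this also holds with $\kappa=1$, under the weaker hypothesis $\delta_{3r}<1/2$.*

The statement makes explicit two conventions used in the proof in [10]. The first is that $X^1$ is semidefinite. The second is that $\gamma^k$ is fixed in case (i). Without some restriction on $\gamma^k$ that assertion is false, as we show after the proof.

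We first need a weighted counterpart of (6).

**Lemma III.2.** *Let $X\succeq0$, $\|X-X_0\|_F\le M$, $\gamma>0$ and $c(M,\gamma)<\infty$, and put $W=X+\gamma I$. If $X_0+H\succeq0$ and $\langle W^{-1},H\rangle\le0$, then*

$$t_{2r}(H)\le c(M,\gamma)\sqrt r\,\|H_{[2r]}\|_F.$$

*Proof:* Put $V=W^{-1}$. Partition each symmetric matrix $S$ according to the range and the kernel of $X_0$, writing

$$S=\begin{bmatrix}S_1&S_2^T\\S_2&S_3\end{bmatrix},\qquad S^\circ=\begin{bmatrix}S_1&S_2^T\\S_2&0\end{bmatrix}.$$

Then $H_3\succeq0$ and $\operatorname{rank}H^\circ\le2r$. Eckart–Young–Mirsky gives $t_{2r}(H)\le\operatorname{Tr}H_3$ and $\|H-H_{[2r]}\|_F\le\|H_3\|_F$. By Pythagoras, the latter says that $\|H^\circ\|_F\le\|H_{[2r]}\|_F$. Inverting $W\preceq X_0+(M+\gamma)I$ gives $V_3\succeq I/(M+\gamma)$. Hence

$$\frac{t_{2r}(H)}{M+\gamma}\le\langle V_3,H_3\rangle\le-\langle V^\circ,H^\circ\rangle\le\|V^\circ\|_F\|H_{[2r]}\|_F.\tag{9}$$

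The hypotheses on $X$ give $W_1\succeq(\mu-M+\gamma)I$, $W_3\succeq\gamma I$ and $\sqrt2\|W_2\|_F\le M$. From $WV=I$ we have $W_3V_2=-W_2V_1$ and $W_1V_1=I-W_2^TV_2$. Taking norms,

$$\sqrt2\|V_2\|_F\le\frac M\gamma\|V_1\|_F,\qquad(\mu-M+\gamma)\|V_1\|_F\le\sqrt r+\frac{M^2}\gamma\|V_1\|_F.$$

Thus

$$\|V^\circ\|_F\le\|V_1\|_F+\sqrt2\|V_2\|_F\le\frac{(1+M/\gamma)\sqrt r}{\mu-M+\gamma-M^2/\gamma}=\frac{c(M,\gamma)\sqrt r}{M+\gamma},$$

and (9) completes the proof. ∎

*Proof of Theorem III.1:* We use only that $\kappa\ge1$ and $\delta(1+\kappa)<1$.

**Part 1: the error bound.** We claim that if $\|\mathcal A(H)\|_2\le2\epsilon$ and $\rho\ge0$, then

$$t_{2r}(H)\le\rho\sqrt r\,\|H_{[2r]}\|_F\quad\Longrightarrow\quad\|H\|_F\le F(\rho).\tag{10}$$

We may assume that $F(\rho)$ is finite. Put $\ell=t_{2r}(H)/r$, and let $j$ count the indices $i>2r$ with $\sigma_i(H)>\ell$. Then $j<r$. Take $a=2r+j$ and $b=r-j$ in Lemma II.4. We have $\sigma_{a+1}\le\ell$ and $T\le b\ell$, so $\lambda T\le r\ell^2\le\rho^2x^2$. By (8) we may take $\theta=\delta=\delta_{3r}$, and (2) with $\nu=0$ proves (10).

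For $H=X^1-X_0$, the proof of (6) applies unchanged, so (10) gives $\|H\|_F\le F(1)\le E(1)$.

Now suppose that $\|X^{k-1}-X_0\|_F\le E(k-1)$, and put $H=X^k-X_0$. We may assume that $C_{1,k}$ is finite. Since $X_0$ is feasible and $X^k$ is optimal, Lemma III.2 applies with $X=X^{k-1}$, $M=E(k-1)$ and $\gamma=\gamma^k$. Then (10) gives $\|H\|_F\le F(C_{1,k})\le E(k)$. If $C_{1,k}<1$, then $E(k)<F(\kappa)=E(1)$.

**Part 2: convergence.** It suffices to show that $E(k)=\Phi(E(k-1))$ for a positive increasing function $\Phi$ on $(0,E(1)]$ with $\Phi(E(1))<E(1)$. Induction then gives $E(1)>E(2)\ge E(3)\ge\dots>0$.

In case (i), take $\Phi(M)=F(\kappa c(M,\gamma))$.

In case (ii), take the same expression with $\gamma=M(\mu+M)/(\mu-3M)$. Then $w=M+\gamma$ equals $2M(\mu-M)/(\mu-3M)$, and

$$\frac1{c(M,\gamma)}=1+\frac{\mu-3M}{w}-\frac{M(\mu-M)}{w^2}=1+\frac{(\mu-3M)^2}{4M(\mu-M)}.$$

On $0<M<\mu/3$ the right side is decreasing and exceeds $1$, so $\Phi$ has the required properties. ∎

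To see that case (i) needs a restriction on $\gamma^k$, note that $c(M,\gamma)<1$ exactly when $\gamma(\mu-3M)>2M^2$. Let $\mu>3E(1)$, and let $\gamma^k\to\infty$ through values above $2E(1)^2/(\mu-3E(1))$. By induction every $C_{1,k}$ is below $1$. However, $C_{1,k}\to1$, so $E(k)\to E(1)$.

## IV. Discussion and Future Work

The simplification lies in (3)–(5). In the proof of Theorem II.3, these lines replace the block partition, the shifting inequality and the summation over blocks. They also replace the inductive construction in [4, Lemma 1.1] and [14, Theorem 2.1]. Inequality (5) can be deduced from that construction, so our contribution is its direct proof and not the inequality itself. The construction expresses every point of a polytope through sparse points, whereas (4) only bounds one linear functional on that polytope. The computation in (4) is the usual proof of the bathtub principle [9, Theorem 1.14].

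The remaining ingredients have earlier sources:

* Pairing $\mathcal A(H)$ with the image of the leading part of $H$ follows Candès [5].
* Working in the singular basis of the error follows [12], and (6) is a variant of the argument for Theorem 3 there.
* The use of the arithmetic–geometric mean inequality in (7) is familiar from the tail bound of [7]. A maximum similar to $\lambda$ measures the tail in [15].
* The choice of $j$ in the proof of (10) is the thresholding step of [4]. Here it removes the dependence on the residue of $r$ that appears in the proof in [10].
* The block partition in Lemma III.2 and the recursion for $E(k)$ come from [10], the latter modeled on [11].

We claim no new recovery threshold for the NNH, for which sharp thresholds are known (see [4] and the account in [15]). We have not tried to find the sharp threshold for the RTH. Lemma II.4 does not use semidefiniteness, so it is also available for reweighted schemes on rectangular matrices, given a substitute for Lemma III.2.

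## References

[1] T.T. Cai, L. Wang, and G. Xu. New bounds for restricted isometry constants. *IEEE Transactions on Information Theory*, 56:4388–4394, 2010.

[2] T.T. Cai, L. Wang, and G. Xu. Shifting inequality and recovery of sparse signals. *IEEE Transactions on Signal Processing*, 58:1300–1308, 2010.

[3] T.T. Cai and A. Zhang. Compressed sensing and affine rank minimization under restricted isometry. *IEEE Transactions on Signal Processing*, 61, 2013. arXiv:1304.3531.

[4] T.T. Cai and A. Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. *IEEE Transactions on Information Theory*, 60, 2014. arXiv:1306.1154.

[5] E.J. Candès. The restricted isometry property and its implications for compressed sensing. *Comptes Rendus Mathématique*, 346:589–592, 2008.

[6] M. Fazel, H. Hindi, and S. Boyd. Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. In *Proc. American Control Conference*, 2003.

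[7] A. Gilbert, M. Strauss, J. Tropp, and R. Vershynin. One sketch for all: fast algorithms for compressed sensing. In *Proc. 39th ACM Symposium on Theory of Computing*, 2007.

[8] R.A. Horn and C.R. Johnson. *Matrix Analysis*. Second edition, Cambridge University Press, 2013.

[9] E.H. Lieb and M. Loss. *Analysis*. Second edition, American Mathematical Society, 2001.

[10] K. Mohan and M. Fazel. New restricted isometry results for noisy low-rank recovery. In *Proc. IEEE International Symposium on Information Theory*, 2010.

[11] D. Needell. Noisy signal recovery via iterative reweighted L1-minimization. In *Proc. Asilomar Conference on Signals, Systems and Computers*, 2009. arXiv:0904.3780.

[12] S. Oymak, K. Mohan, M. Fazel, and B. Hassibi. A simplified approach to recovery conditions for low rank matrices. 2011. arXiv:1103.1178.

[13] B. Recht, M. Fazel, and P.A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 52:471–501, 2010.

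[14] G. Xu and Z. Xu. On the $\ell_1$-norm invariant convex $k$-sparse decomposition of signals. 2013. arXiv:1305.6021.

[15] R.Y. Zhang. Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO. 2026. arXiv:2608.29018.
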